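# Square Integrability and the Optimal Rate of $L^\infty$ Kernel Thinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the $L^\infty$ guarantees of kernel thinning can be improved. Dwivedi and Mackey compress $N^2$ points in $\mathbb R^d$ into $N$ points with $L^\infty$ kernel error $O(\sqrt d\,\log N/N)$, and the best general offline guarantee is $O(\sqrt{d\log N}/N)$. We show that every bounded, Lipschitz, square-integrable kernel, including every bounded Lipschitz square-root kernel, admits error $O(1/N)$ on arbitrary inputs. We then prove that square integrability is the exact threshold. For kernels that decay like $\|x-y\|^{-\rho}$, the worst-case error is asymptotically of order $\sqrt{(d/\rho-2)\log N}/N$ if $\rho<d/2$, of order $\sqrt{\log\log N}/N$ if $\rho=d/2$, and of order $1/N$ if $\rho>d/2$. The first rate holds with universal constants, so the $\sqrt{d\log N}/N$ guarantee is optimal in both $d$ and $N$. Each lower bound is attained by a single smooth shift-invariant kernel for all large $N$, even when the coreset may use arbitrary real weights.

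**Keywords:** coresets, discrepancy, kernel density estimation, lower bounds, square-root kernel, thinning

## 1 Introduction

Kernel thinning (Dwivedi and Mackey, 2024) replaces a long sequence of sample points with a short subsequence that integrates smooth functions almost as accurately. Its analysis controls the maximum mean discrepancy for a target kernel $k_\star$ through the $L^\infty$ error for a *square-root kernel* $k_{\rm rt}$, which satisfies $k_\star(x,y)=\int k_{\rm rt}(x,z)k_{\rm rt}(y,z)\,dz$.

The resulting $L^\infty$ guarantee exceeds the known lower bound by as much as a factor of $\log N$. Later work removed the logarithm for Gaussian kernels and for bounded domains (Tai, 2022; Bozzai and Rothvoss, 2023), but the available general bounds still grow with the range of the kernel. We show that the optimal rate is governed instead by the $L^2$ norm of the kernel. This is precisely the quantity that is finite for a square root of a bounded kernel.

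### 1.1 Thinned $L^\infty$ coresets

For a finite signed measure $\mu$, let $\mu k(y)=\int k(x,y)\,d\mu(x)$. For input points $x_1,\dots,x_n\in\mathbb R^d$, not necessarily distinct, let $\mathbb P_n$ be their empirical distribution.

**Definition 1 (Optimal thinning errors).** Let $\overline\varepsilon_N(k)$ be the supremum, over all inputs of any size $n\ge N$, of
$$\min_{I\subseteq[n],\,|I|=N}\Big\|\mathbb P_nk-\frac1N\sum_{i\in I}k(x_i,\cdot)\Big\|_\infty .$$
Let $\underline\varepsilon_N(k)$ be the supremum, over inputs of size $n=N^2$, of
$$\inf_{I\subseteq[n],\,|I|\le N,\ a\in\mathbb R^I}\Big\|\mathbb P_nk-\sum_{i\in I}a_ik(x_i,\cdot)\Big\|_\infty .$$

Clearly $\underline\varepsilon_N\le\overline\varepsilon_N$. We bound $\overline\varepsilon_N$ from above and $\underline\varepsilon_N$ from below, so our rates apply to weighted and unweighted coresets alike.

### 1.2 Our contributions

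1. **Logarithm-free coresets for square-root kernels:** Thm. 1 bounds $\overline\varepsilon_N$ in terms of a truncated $L^2$ norm of the kernel. Under the assumptions of Dwivedi and Mackey (2024), it yields error $O(1/N)$ with no condition on the inputs (Cor. 1). Its dependence on every parameter is optimal (Prop. 1).
2. **Sharp lower bounds for polynomial tails:** For each $d$ and $\rho<d/2$, we construct a kernel with tail exponent $\rho$ whose optimal error is asymptotically $\sqrt{(d/\rho-2)\log N}/N$ up to universal constants (Thm. 2).
3. **The exact threshold:** A regularly varying tail bound guarantees error $O(1/N)$ if and only if it is square integrable. We also find the iterated-logarithm rates at the boundary and attain them with radial kernels (Thm. 3 and Cor. 2).
4. **Two general tools:** The upper bounds rest on a balancing lemma that combines the Komlós theorem with Gaussian tail bounds (Lem. 1). The lower bounds rest on a criterion stated in terms of the spectral measure (Thm. 4).

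Sec. 2 introduces the kernel parameters. Secs. 3 and 4 state the main results, and Sec. 5 presents the two tools. Sec. 6 discusses related work, and the appendices contain the proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$, $t_+=\max(t,0)$, and $\mathcal B(r)$ for the Euclidean ball of radius $r$. The symbols $c$ and $C$ denote positive universal constants that may change between occurrences. The symbols $c_d$, $C_d$, and $\precsim_d$ allow dependence on $d$. Constants in $O(\cdot)$ and $o(\cdot)$ statements about a fixed kernel may depend on that kernel. The Fourier transform of a measure is $\widehat\mu(x)=\int e^{\mathrm i\langle\omega,x\rangle}d\mu(\omega)$.

## 2 Kernel Requirements

A kernel is a symmetric positive semidefinite function on $\mathbb R^d\times\mathbb R^d$. We impose the following condition throughout.

**Assumption 1 (Normalized Lipschitz kernel).** We have $\|k\|_\infty=1$, and $|k(x,y)-k(x,z)|\le L\|y-z\|$ for some $L>0$ and all $x,y,z$.

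**Definition 2 (Energy and energy radius).** For $N\in\mathbb N\cup\{\infty\}$, define $V_N$ and $r_N$ by
$$V_N=\sup_x\int\big(|k(x,y)|-1/N\big)_+^2\,dy=\mathrm{Vol}\,\mathcal B(r_N).$$
We call $k$ *square integrable* if $V_\infty<\infty$.

Earlier guarantees use the radius $R_{k,N}$ beyond which $|k|\le1/N$. We always have $r_N\le\min(R_{k,N},r_\infty)$. The radius $R_{k,N}$ stays bounded only for kernels of finite range, whereas $r_N$ stays bounded for every square-integrable kernel.

We call $k(x,y)=\kappa(x-y)$ *band-limited* if $\kappa=\widehat\mu$ for a compactly supported symmetric probability measure $\mu$. Such kernels are real analytic and satisfy Assump. 1.

## 3 $L^\infty$ Guarantees

Our first result is proved in App. B.

**Theorem 1 ($L^\infty$ error from kernel energy).** For every kernel satisfying Assump. 1 and every $N$,
$$\overline\varepsilon_N(k)\le\frac CN\sqrt{d\log(2+Lr_N)}.$$

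For comparison, Dwivedi and Mackey (2024, Thm. 4) obtain a bound of order
$$\frac{\sqrt{\log N}}N\sqrt{d\log\big(2+L(R_{k,n}+R)\big)}$$
when $n=N^2$, where $R$ depends on the input. Thm. 1 removes the factor $\sqrt{\log N}$ and replaces both radii with $r_N$.

Their tail assumption (Assump. 3 in that work) implies $V_\infty<\infty$. Moreover, a normalized square root $k_{\rm rt}/\|k_{\rm rt}\|_\infty$ has $V_\infty=\|k_\star\|_\infty/\|k_{\rm rt}\|_\infty^2$. This gives the following consequence.

**Corollary 1 (Logarithm-free square-root coresets).** Every square-integrable kernel satisfying Assump. 1 has $\overline\varepsilon_N=O(1/N)$. In particular, this rate holds for every bounded Lipschitz square root of a bounded kernel.

Cor. 1 covers the Gaussian and Laplace kernels, the Lipschitz Matérn and B-spline kernels, and the inverse multiquadrics $(1+\|x-y\|^2)^{-\nu}$ with $\nu>d/4$. A simple example, given in App. C, shows that the remaining factor in Thm. 1 is necessary.

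**Proposition 1 (Optimality in all parameters).** For all $d\ge1$, $r\ge32$, and $N\ge3$, some kernel satisfying Assump. 1 with $L=1$ and vanishing for $\|x-y\|\ge r$ has
$$\underline\varepsilon_N(k)\ge c\min\Big(\frac1{\sqrt N},\ \frac{\sqrt{d\log(2+r)}}N\Big).$$

Uniform subsampling achieves error $N^{-1/2}$. Hence Thm. 1 and Prop. 1 determine the worst-case error over the class $\{Lr_\infty\le r\}$ up to universal constants.

## 4 Lower Bounds Beyond Square Integrability

The kernel in Prop. 1 has finite range, so its error eventually decays like $1/N$. We now construct fixed, smooth, shift-invariant kernels for which that rate is impossible.

### 4.1 Polynomial tails

The next result is proved in App. E.

**Theorem 2 (Optimal rate for polynomial tails).** Fix $d\ge1$ and $0<\rho<d/2$. Every kernel satisfying Assump. 1 and $|k(x,y)|=O(\|x-y\|^{-\rho})$ obeys
$$\limsup_{N\to\infty}\frac{N\,\overline\varepsilon_N(k)}{\sqrt{\log N}}\le C\sqrt{\frac d\rho-2}.$$
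Conversely, some band-limited kernel with this decay obeys
$$\liminf_{N\to\infty}\frac{N\,\underline\varepsilon_N(k)}{\sqrt{\log N}}\ge c\sqrt{\frac d\rho-2}.$$

**Remark 1 (Optimality of $\sqrt{d\log N}$).** Taking $\rho=1/4$ gives, in every dimension, a kernel with $R_{k,N}=O(N^4)$ and error at least $c\sqrt{d\log N}/N$ for all large $N$. The guarantee of Phillips and Tai (2020) for Lipschitz kernels with polynomial decay is therefore sharp in both $d$ and $N$.

### 4.2 Critical tails

The coefficient in Thm. 2 vanishes at $\rho=d/2$. To examine this boundary, let $\ell:[1,\infty)\to(0,\infty)$ satisfy
$$\ell(1)=1\quad\text{and}\quad|\log\ell(r)-\log\ell(r')|\le\tfrac18|\log r-\log r'|\ \text{ for all }r,r'\ge1.\tag{1}$$
The squared $L^2$ mass of the envelope $r^{-d/2}\ell(r)$ up to radius $R$ is measured by
$$W(R)=2+\int_1^R\ell(r)^2\,\frac{dr}r .$$
We prove the following theorem in App. F.

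**Theorem 3 (Optimal rate for critical tails).** Let $\ell$ satisfy (1). Every kernel satisfying Assump. 1 and $|k(x,y)|=O\big(\|x-y\|^{-d/2}\ell(\|x-y\|)\big)$ obeys
$$\overline\varepsilon_N(k)=O\Big(\frac1N\sqrt{\log W(N^{3/d})}\Big).$$
Conversely, some radial band-limited kernel with this decay obeys
$$\underline\varepsilon_N(k)\ge\frac{c_d}N\sqrt{\log W(N^{1/d})}\quad\text{for all }N\ge C_d.$$

Our next corollary, proved in App. G, identifies the threshold and lists the rates on either side of it.

**Corollary 2 (Square integrability is the threshold).** Let $w:[0,\infty)\to(0,\infty)$ be nonincreasing and regularly varying. Let $\mathcal K_w$ be the class of kernels satisfying Assump. 1 and $|k(x,y)|=O(w(\|x-y\|))$.

(a) If $\int_{\mathbb R^d}w(\|x\|)^2dx<\infty$, every $k\in\mathcal K_w$ has $\overline\varepsilon_N(k)=O(1/N)$.

(b) Otherwise, some radial band-limited $k\in\mathcal K_w$ has $N\underline\varepsilon_N(k)\to\infty$.

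Moreover, each rate below bounds $\overline\varepsilon_N$ for every $k\in\mathcal K_w$ and is attained by $\underline\varepsilon_N$ for a single radial $k\in\mathcal K_w$.

| Envelope $w(r)$ as $r\to\infty$ | Optimal rate |
|---|---|
| $r^{-\rho}$ with $0<\rho<d/2$ | $\sqrt{\log N}/N$ |
| $r^{-d/2}(\log r)^{-a}$ with $a<1/2$ | $\sqrt{\log\log N}/N$ |
| $r^{-d/2}(\log r)^{-1/2}$ | $\sqrt{\log\log\log N}/N$ |
| square integrable | $1/N$ |

The kernel obtained from $\ell\equiv1$ belongs to $L^p$ for every $p>2$. Thus no larger integrability exponent can replace $2$ in Cor. 1.

## 5 Balancing and Its Obstructions

### 5.1 Clipped Gaussian balancing

The recent proof of the Komlós conjecture (Guo et al., 2026; Karingula and Lovett, 2026) produces balanced signs from any bounded distribution that changes little under translation by the input vectors. A Gaussian field with covariance $k$ has the required invariance but is unbounded. We clip the field and use independent bounded noise to absorb the resulting defect. The defect is controlled by the squared kernel values times the probability of clipping, which explains the appearance of $V_N$. App. A proves the resulting lemma.

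**Lemma 1 (Clipped Gaussian balancing).** Let $z_1,\dots,z_q$ and a countable family $(u_a)$ lie in the unit ball of a real Hilbert space. Suppose that thresholds $\lambda_a\ge0$ satisfy
$$\sum_a\langle u_a,z_i\rangle^2e^{-\lambda_a^2/2}\le1\quad\text{for every }i\in[q].$$
Then there are signs $\eta_i\in\{\pm1\}$ with $|\langle u_a,\sum_i\eta_iz_i\rangle|\le15(\lambda_a+7)$ for every $a$.

### 5.2 A spectral criterion for lower bounds

The lower bounds of Sec. 4 follow from one criterion, proved in App. D.

**Theorem 4 (Lower bound from a flat spectrum).** Let $k(x,y)=\kappa(x-y)$, where $\kappa=\widehat\mu$ for a symmetric probability measure $\mu$ and $\kappa(x)\to0$ as $\|x\|\to\infty$. Suppose that $R,D,\alpha,\beta>0$ satisfy

(a) $\displaystyle\sup_{\omega\in\operatorname{supp}\mu}\int e^{-R^2\|\omega-\omega'\|^2/2}\,d\mu(\omega')\le1/D$,

(b) $\displaystyle\iint e^{-R^2\|\omega-\omega'\|^2}\,d\mu(\omega)\,d\mu(\omega')\ge\alpha/D$,

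(c) $\displaystyle\beta^6\,\mathbb E\big[\kappa(Z)^4e^{\beta^2|\kappa(Z)|}\big]\le1/D$ for $Z\sim\mathcal N(0,2R^2I_d)$.

Then, for every integer $N\ge D$,
$$\underline\varepsilon_N(k)\ge\frac{c\,\alpha^4\beta}N-\frac2{N^{3/2}}.$$

Conditions (a) and (b) say that the kernel has about $D$ comparable eigenvalues at spatial scale $R$. Condition (c) concerns a Gaussian field $G$ with covariance $k$. It ensures that the kernel can barely distinguish $\beta G$ from $e^{-\beta^2/2}\sinh(\beta G)$. The latter has expected absolute value at most $1$, so using it as a test function gains a factor of $\beta$.

## 6 Discussion

Under the assumptions of kernel thinning, every logarithm of the sample size can be removed from the $L^\infty$ error, leaving the optimal factor $\sqrt{d\log(2+Lr_\infty)}$. Once the tail envelope fails to be square integrable, an unbounded factor becomes necessary. Dwivedi and Mackey (2024) suggested non-uniform weights as a route to better coresets. For each class considered here, reweighting the selected input points does not improve the worst-case rate.

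### 6.1 Related work on $L^\infty$ coresets

**Upper bounds.** Phillips and Tai (2020) obtain error $O(\sqrt{d\log N}/N)$ for Lipschitz kernels with polynomial decay. Tai (2022) obtains $O_d(1/N)$ for the Gaussian kernel, and Cohen (2026) observes that this transfers to the exponential and Hellinger kernels. For strictly decreasing radial kernels, Bozzai and Rothvoss (2023) obtain $O_d(\sqrt{\log R_{k,N}}/N)$. This leaves a factor $\sqrt{\log\log N}$ for exponential tails and $\sqrt{\log N}$ for polynomial tails. They also give guarantees for bounded domains, as do Carrell et al. (2025). Thm. 1 requires neither monotonicity, shift invariance, nor a bounded domain.

**Lower bounds.** Phillips (2013) gives the bound $\Omega(1/N)$, and Phillips and Tai (2020) strengthen it to $\Omega(\min(\sqrt d/N,N^{-1/2}))$. Both are of order $1/N$ in fixed dimension, so neither detects the threshold in Cor. 2.

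### 6.2 Related work on discrepancy and Fourier decay

**Balancing.** Lem. 1 uses the signing principle of Guo et al. (2026) in the form given by Karingula and Lovett (2026). Their nearly invariant densities build on Smirnov and Vershynin (2026). Chaining was applied to kernel discrepancy by Tai (2022), Bozzai and Rothvoss (2023), and Dwivedi and Mackey (2024). We also use the pairing device of the last work and the binary rounding of Lovász et al. (1986).

**Volume arguments.** Volumetric discrepancy lower bounds go back to Lovász et al. (1986). Restricted invertibility (Bourgain and Tzafriri, 1987) was used for hereditary discrepancy by Nikolov et al. (2013). Our test function is a Gaussian relative of the Riesz products of Halász (1981), normalized as in multiplicative chaos (Kahane, 1985).

**Singular measures.** The measure in App. E is a random convolution of the kind introduced by Salem (1951) and developed in $\mathbb R^d$ by Bluhm (1996). Singular measures with almost square-integrable Fourier transforms are due to Ivashev-Musatov (1957); see also Körner (1977). App. F constructs one that is also nearly uniform on its support at every scale, using the discrepancy approach to flat polynomials of Spencer (1985).

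### 6.3 Future directions

Thm. 1 is an offline existence result. We do not know whether it can be attained in the quadratic running time of kernel thinning. In addition, Cor. 2 characterizes tail envelopes and does not assert that every kernel outside $L^2$ is hard to thin. A characterization for individual kernels remains open.

# Appendix

## A Proof of Lem. 1: Clipped Gaussian balancing

Let $\mathrm{TV}$ denote the total variation distance between the laws of two random vectors. We use two results of Karingula and Lovett (2026).

- **(Their Lem. 1.4.)** If $X$ is finitely supported in $\mathbb R^m$ and $\mathrm{TV}(X,X+6v_i)\le1/3$ for all $i\in[q]$, then some signs place $\mathbb EX+\sum_i\eta_iv_i$ in the convex hull of the support of $X$.
- **(Their Lem. 4.1.)** There is a symmetric random vector $Z$ with a density on $[-6,6]^m$ such that $\mathrm{TV}(Z,Z+v)\le\|v\|/\sqrt{12}$ for every $v$.

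There are finitely many sign vectors, so it suffices to treat each finite subfamily of $(u_a)$. We may then assume that the Hilbert space is finite dimensional.

Let $G$ be a standard Gaussian vector in that space, independent of $Z$. Let $h_a$ clip its argument to $[-\lambda_a-1,\lambda_a+1]$, and define
$$X_a=h_a(\langle u_a,G\rangle)+Z_a.$$
Then $X$ is symmetric, has a density, and satisfies $|X_a|\le\lambda_a+7$.

Fix $i$, and put $v_i=(\langle u_a,z_i\rangle)_a$ and $\theta=2/5$. Define $X'$ like $X$ but with $G+\theta z_i$ in place of $G$. Then
$$\mathrm{TV}(X,X')\le\mathrm{TV}(G,G+\theta z_i)\le\theta/\sqrt{2\pi}.$$

The defect $e=X'-X-\theta v_i$ depends only on $G$. Since $h_a$ is nondecreasing and $1$-Lipschitz and $|\theta v_{i,a}|\le1$,
$$|e_a|\le\theta|v_{i,a}|\,\mathbb I\big[|\langle u_a,G\rangle|>\lambda_a\big].$$
The indicator has mean at most $e^{-\lambda_a^2/2}$, so $\mathbb E\|e\|^2\le\theta^2$. Conditioning on $G$ gives $\mathrm{TV}(X',X+\theta v_i)\le\theta/\sqrt{12}$. Therefore
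$$\mathrm{TV}(X,X+\theta v_i)\le\theta\Big(\frac1{\sqrt{2\pi}}+\frac1{\sqrt{12}}\Big)<0.28 .$$

Now round each $\theta v_i$ to a nearest point $v_i'$ of a grid of mesh $\delta$. Since $X$ has the independent summand $Z$, we have $\mathrm{TV}(X,X+v_i')\le1/3$ for small $\delta$. Rounding $X$ to the same grid preserves its symmetry and commutes with grid translations, so it preserves these inequalities. The first quoted result gives signs with
$$\Big|\sum_i\eta_iv'_{i,a}/6\Big|\le\lambda_a+7+\delta\quad\text{for all }a.$$
Let $\delta\to0$ along a sequence on which the signs are constant. Since $6/\theta=15$, the claim follows. ∎

## B Proof of Thm. 1: $L^\infty$ error from kernel energy

Assume $V_N<\infty$. Let $\chi(x,y)$ be $k(x,y)$ clipped to $[-1/N,1/N]$, and put $g=k-\chi$. Then $|g|\le1$ and $\|g(x,\cdot)\|_{L^2}^2\le V_N$. Define
$$h=\frac1{L\sqrt d},\qquad M=2+V_Nh^{-d},\qquad\Lambda=\sqrt{d+\log M}.$$
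Since $\mathrm{Vol}\,\mathcal B(r)\le(2\pi e/d)^{d/2}r^d$, we have $\Lambda\le C\sqrt{d\log(2+Lr_N)}$.

### B.1 Balancing pairs

We claim that, for $s\ge1$ and any $q\le sN$ pairs $(x_i,x_i')$, the functions $g_i=g(x_i,\cdot)-g(x_i',\cdot)$ admit signs with
$$\Big\|\sum_{i=1}^q\eta_ig_i\Big\|_\infty\le C\sqrt s\,\Lambda.\tag{2}$$

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k$, and put $\chi_i=\chi(x_i,\cdot)-\chi(x_i',\cdot)$. In $\mathcal H\oplus\mathbb R^q$, define
$$\psi(y)=\big(k(y,\cdot),(\chi_i(y))_{i\le q}\big),\qquad z_i=\tfrac1{\sqrt5}\big(k(x_i,\cdot)-k(x_i',\cdot),-e_i\big),$$
where $e_i$ is the $i$-th basis vector. Then $\|z_i\|\le1$ and $\langle\psi(y),z_i\rangle=g_i(y)/\sqrt5$. Each $\chi_i$ is $2L$-Lipschitz and bounded by $2/N$, so
$$\|\psi(y)\|^2\le5s,\qquad\|\psi(y)-\psi(y')\|^2\le\Big(2+\frac{8q}N\Big)L\|y-y'\|\le10sL\|y-y'\|.$$

Partition $\mathbb R^d$ into nested cubes whose side length at level $j\ge0$ is $h2^{-j}$. Their diameter is $2^{-j}/L$. Let $\psi_Q$ be the average of $\psi$ over a cube $Q$. Put $\delta_Q=\psi_Q$ at level $0$ and $\delta_Q=\psi_Q-\psi_{\mathrm{parent}(Q)}$ at higher levels. For $Q$ at level $j$, the last display gives
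$$\|\delta_Q\|\le\gamma_j:=\sqrt{20s\,2^{-j}}.$$

Let $u_Q=\delta_Q/\gamma_j$. The numbers $\sqrt5\langle\delta_Q,z_i\rangle$ are the values of the $j$-th martingale difference of $g_i$. That difference is an orthogonal projection of $g_i$ in $L^2$, and $\|g_i\|_{L^2}^2\le4V_N$. Hence
$$\sum_{Q\text{ at level }j}\langle u_Q,z_i\rangle^2\le\frac{4V_N}{5\gamma_j^2(h2^{-j})^d}\le M2^{j(d+1)}.$$

Lem. 1 therefore applies with the threshold $\lambda_j=\sqrt{2\log(2^{j(d+2)+1}M)}$ for all cubes at level $j$. By continuity, $\psi(y)$ is the sum of $\delta_Q$ over the cubes containing $y$. The resulting signs thus satisfy
$$\Big|\sum_i\eta_ig_i(y)\Big|\le15\sqrt5\sum_{j\ge0}\gamma_j(\lambda_j+7)\le C\sqrt s\,\Lambda\quad\text{for every }y,$$
which proves (2).

### B.2 Rounding to exactly $N$ points

Choose $J$ with $2^J\ge n$. Choose weights $\theta_i\in[0,1]\cap2^{-J}\mathbb Z$ with $\sum_i\theta_i=N$ and $|\theta_i-N/n|\le2^{-J}$.

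For $j=J,\dots,1$, suppose that all weights lie in $2^{-j}\mathbb Z$. The integers $2^j\theta_i$ sum to $2^jN$, so the number of odd ones is even and at most $2^jN$. Pair the corresponding points and apply (2) with $s=2^{j-1}$. In each pair, raise one weight and lower the other by $2^{-j}$, as the sign dictates.

The new weights lie in $[0,1]\cap2^{-(j-1)}\mathbb Z$ and have the same sum. The function $\sum_i\theta_ig(x_i,\cdot)$ changes by at most $C2^{-j/2}\Lambda$ in supremum norm.

The final weights indicate a set of exactly $N$ indices, and
$$\Big\|\sum_i\Big(\theta_i-\frac Nn\Big)g(x_i,\cdot)\Big\|_\infty\le1+C\Lambda.$$
The same sum with $\chi$ in place of $g$ is at most $2$ in absolute value. Adding the two and dividing by $N$ proves the theorem. ∎

## C Proof of Prop. 1: Optimality in all parameters

A maximal $2$-separated subset of $\mathcal B(r/4)$ has at least $(r/8)^d$ points. Put
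$$t=\min\big(N,\lfloor d\log_2(r/8)\rfloor-1\big)\ge1,$$
and choose $t+2^t$ of these points. Label them with the $t$ standard basis vectors of $\mathbb R^t$ and the $2^t$ vectors in $\{\pm t^{-1/2}\}^t$. Take $\lceil2N/t\rceil$ distant translates of this configuration, with labels in mutually orthogonal copies of $\mathbb R^t$.

If $u_z$ denotes the label of $z$, define
$$\varphi(x)=\sum_z(1-\|x-z\|)_+u_z,\qquad k(x,y)=\langle\varphi(x),\varphi(y)\rangle.$$
The open unit balls around the labeled points are disjoint, so $\varphi$ is $1$-Lipschitz with maximal norm $1$. Also, $k(x,y)=0$ when $\|x-y\|\ge r$.

Distribute the $N^2$ inputs as evenly as possible among the $m\in[2N,3N]$ points labeled by basis vectors. Each receives mass at least $1/(2m)$. Any coreset omits at least half of these points, and hence omits at least $t/2$ of them in some translate.

Let $a\in\mathbb R^t$ be the difference between the input and coreset weights in that translate. At the point whose label has the signs of $a$, the error is
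$$\frac{\|a\|_1}{\sqrt t}\ge\frac{\sqrt t}{4m}\ge\frac{\sqrt t}{12N}.$$
The claim follows because $t\ge c\min(N,d\log(2+r))$. ∎

## D Proof of Thm. 4: Lower bound from a flat spectrum

For a compact set $K\subset\mathbb R^m$, let $\mathrm{gw}(K)=\mathbb E\sup_{a\in K}\langle a,g\rangle$, where $g$ is standard Gaussian. We use the Sudakov–Fernique comparison inequality and two further results.

- **Restricted invertibility** (Spielman and Srivastava, 2012, with $\epsilon=1/2$). If the Gram matrix of $m$ vectors has trace $t$ and operator norm $\lambda$, then at least $\lfloor t/(4\lambda)\rfloor$ of the vectors have a Gram matrix with smallest eigenvalue at least $t/(4m)$.
- **Urysohn's inequality.** A compact convex set $K\subset\mathbb R^m$ satisfies $\mathrm{Vol}(K)^{1/m}\le6\,\mathrm{gw}(K)/m$.

Let $\mathcal H$ be the RKHS of $k$, and write $\varphi(x)=k(x,\cdot)$. For a probability measure $\nu$, the operator $T_\nu=\int\varphi\otimes\varphi\,d\nu$ satisfies
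$$\operatorname{tr}T_\nu=1,\qquad\operatorname{tr}T_\nu^2=\iint k^2\,d\nu\,d\nu,\qquad\langle f,T_\nu f\rangle=\int f^2\,d\nu.$$
Define $\Psi(t)=t(\sinh(\beta^2t)-\beta^2t)$, and note that $0\le\Psi(t)\le\beta^6t^4e^{\beta^2|t|}$.

### D.1 A reference measure at size $N$

Let $\nu_0=\mathcal N(0,R^2I_d)$. The operator $T_{\nu_0}$ has the same norm as the integral operator of $k$ on $L^2(\nu_0)$. The latter is $AA^*$, where $Af(x)=\int e^{\mathrm i\langle\omega,x\rangle}f(\omega)\,d\mu(\omega)$. The operator $A^*A$ on $L^2(\mu)$ has kernel $e^{-R^2\|\omega-\omega'\|^2/2}$.

By (a) and the Schur test, $\|T_{\nu_0}\|\le1/D$. By (b), $\operatorname{tr}T_{\nu_0}^2\ge\alpha/D$, which also shows that $\alpha\le1$. By (c), $\iint\Psi(k)\,d\nu_0\,d\nu_0\le1/D$.

Put
$$q=\Big\lceil\frac{576N}{\alpha^2D}\Big\rceil,\qquad\Delta=\frac{qD}2,\qquad\gamma=\frac\alpha2 .$$
Since $D\le N$,
$$3N\le\gamma^2\Delta/24\qquad\text{and}\qquad\Delta\le289N/\alpha^2.\tag{3}$$

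Let $\nu$ be the equal mixture of $q$ translates of $\nu_0$. View its integral operator as a $q\times q$ block operator. Each diagonal block has norm at most $1/(qD)$. As the translates move apart, the off-diagonal blocks tend to zero in Hilbert–Schmidt norm by dominated convergence, and their contributions to $\iint\Psi(k)$ also vanish. For sufficiently distant translates, $T=T_\nu$ therefore satisfies
$$\|T\|\le\frac1\Delta,\qquad\operatorname{tr}T^2\ge\frac\gamma\Delta,\qquad\iint\Psi(k)\,d\nu\,d\nu\le\frac1\Delta.\tag{4}$$

### D.2 The test function

Let $G$ be a jointly measurable centered Gaussian field with covariance $k$, and put
$$S(y)=e^{-\beta^2/2}\sinh(\beta G(y)).$$
The Gaussian moment generating function gives
$$\mathbb E|S(y)|\le1,\qquad\mathbb E[S(y)S(y')]=\sinh(\beta^2k(y,y')),\qquad\mathbb E[S(y)G(y')]=\beta k(y,y').$$
Thus $S-\beta G$ has covariance $\sinh(\beta^2k)-\beta^2k$. By (4), the random element
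$$\xi=\int\big(S(y)-\beta G(y)\big)\varphi(y)\,d\nu(y)\in\mathcal H$$
has $\mathbb E\|\xi\|^2=\iint\Psi(k)\,d\nu\,d\nu\le1/\Delta$. Consequently
$$\int\mathbb E[\xi(x)^2]\,d\nu(x)=\mathbb E\langle\xi,T\xi\rangle\le\Delta^{-2}.$$
By Markov's inequality, the deterministic set $\Gamma=\{x:\mathbb E[\xi(x)^2]\le2/(\gamma\Delta)^2\}$ satisfies $\nu(\Gamma^c)\le\gamma^2/2$.

### D.3 Choosing the input locations

Let $v(x)=\Delta\,T\varphi(x)$, so that $\|v(x)\|\le1$. By Cauchy–Schwarz and (4),
$$\int\|v\|^2d\nu=\Delta^2\operatorname{tr}T^3\ge\Delta^2(\operatorname{tr}T^2)^2\ge\gamma^2,\qquad\Big\|\int v\otimes v\,d\nu\Big\|=\Delta^2\|T\|^3\le\frac1\Delta.$$
In particular, $\int_\Gamma\|v\|^2d\nu\ge\gamma^2/2$.

Draw $m$ independent points $X_l$ from $\nu$. By the law of large numbers, applied also in Hilbert–Schmidt norm, the Gram matrix of the vectors $v(X_l)\mathbb I[X_l\in\Gamma]$ eventually has trace at least $\gamma^2m/3$ and norm at most $2m/\Delta$.

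Restricted invertibility and (3) now provide distinct points $x_0,\dots,x_{2N}\in\Gamma$ such that $f_a=\sum_ia_i\varphi(x_i)$ satisfies
$$\Delta^2\|Tf_a\|^2\ge\frac{\gamma^2}{12}\|a\|^2\quad\text{for all }a\in\mathbb R^{2N+1}.\tag{5}$$

### D.4 Coefficient vectors with small error

Let $K=\{a:\|f_a\|_\infty\le1\}$. For $a\in K$, we have $\|Tf_a\|^2\le\|T\|\int f_a^2\,d\nu\le1/\Delta$. By (5), $\|a\|^2\le12\Delta/\gamma^2$, so the convex set $K$ is compact.

The definition of $\xi$ gives
$$\beta\int f_aG\,d\nu=\int f_aS\,d\nu-\sum_ia_i\xi(x_i).$$
Using the definition of $\Gamma$, Cauchy–Schwarz, and (3), we obtain
$$\beta\,\mathbb E\sup_{a\in K}\int f_aG\,d\nu\le1+\sqrt{\frac{12\Delta}{\gamma^2}\cdot\frac{2(2N+1)}{\gamma^2\Delta^2}}\le\frac2\gamma.$$
The Gaussian process $a\mapsto\int f_aG\,d\nu$ is linear in $a$ and has variance $\|Tf_a\|^2$. By (5) and Sudakov–Fernique, its expected supremum over $K$ is at least $\gamma\,\mathrm{gw}(K)/(\sqrt{12}\,\Delta)$. Hence
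$$\mathrm{gw}(K)\le\overline g:=\frac{7\Delta}{\gamma^2\beta}.\tag{6}$$

### D.5 Choosing the input multiplicities

Draw $(p_1,\dots,p_{2N})$ uniformly from $[0,\frac1{2N}]^{2N}$. Put $p_0=1-\sum_{i\ge1}p_i$ and $\mathbb P=\sum_ip_i\delta_{x_i}$.

Suppose that some weighted coreset on at most $N$ of the $x_i$ has error at most $\epsilon$ for $\mathbb P$. It omits a set $I\subseteq[2N]$ of $N$ indices, so $(p_i)_{i\in I}$ belongs to the coordinate projection of $\epsilon K$ onto $\mathbb R^I$.

Projection does not increase Gaussian width. By (6), Urysohn's inequality, and a union bound over $I$, such a coreset exists with probability at most
$$4^N\Big(2N\cdot\frac{6\epsilon\overline g}N\Big)^N=(48\epsilon\overline g)^N.$$
This is less than $1$ for $\epsilon=1/(49\overline g)$, and (3) gives $\epsilon\ge c\alpha^4\beta/N$. Fix $p$ for which no such coreset exists.

Finally, let $n=N^2$ and take $\lfloor np_i\rfloor$ copies of each $x_i$. At most $2N$ inputs remain to be chosen. Draw them independently with probabilities proportional to the fractional parts of $np_i$. Then
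$$\mathbb E\|\mathbb P_nk-\mathbb Pk\|_{\mathcal H}^2\le2N/n^2.$$
Since $\|\cdot\|_\infty\le\|\cdot\|_{\mathcal H}$, some realization satisfies $\|\mathbb P_nk-\mathbb Pk\|_\infty\le2N^{-3/2}$. The triangle inequality completes the proof. ∎

## E Proof of Thm. 2: Optimal rate for polynomial tails

For the upper bound, the integrand defining $V_N$ vanishes beyond distance $O(N^{1/\rho})$. Hence $V_N=O(N^{d/\rho-2})$ and
$$d\log(2+Lr_N)\le(d/\rho-2)\log N+O(1).$$
Thm. 1 gives the claim. We turn to the lower bound.

### E.1 The spectral measure

Choose $2\rho<s'<s<\min(4\rho,d)$, with $s$ close enough to $2\rho$ that
$$\frac{d-s}s\ge\frac14\Big(\frac d\rho-2\Big).\tag{7}$$
Choose an integer $p\ge1$ with $(ps'-d-1)/(2p+d)\ge\rho$. For $b\ge2$, put $m=\lfloor b^s\rfloor$ and $\delta=b^{-s/d}/8$. Take $b$ so large that
$$\frac2b\le\delta,\qquad\frac m{2p}\ge b^{s'},\qquad\sum_{l\ge1}m^le^{-\delta^2b^{2l}/(8d)}\le1.\tag{8}$$
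The last condition can be met because $\delta b^l\ge b^{l(1-s/d)}/8$.

There are $m$ cubes $Q_1,\dots,Q_m\subset[0,1]^d$ of side $\delta$ whose mutual distances in the maximum norm are at least $3\delta$. For $i\ge0$ and $a\in[m]$, draw $\omega_{i,a}$ independently and uniformly from $Q_a$. Given these points, let $\mu_0$ be the law of
$$(1,\dots,1)+\sum_{i\ge0}b^{-i}\omega_{i,a_i},$$
where the digits $a_i$ are independent and uniform on $[m]$. Let $\mu$ be the average of $\mu_0$ and its reflection through the origin, and put $\kappa=\widehat\mu=\operatorname{Re}\widehat\mu_0$.

### E.2 Tail decay

We have $|\widehat\mu_0(x)|=\prod_{i\ge0}|P_i(b^{-i}x)|$, where the functions $P_i(y)=m^{-1}\sum_ae^{\mathrm i\langle\omega_{i,a},y\rangle}$ are independent and identically distributed.

Expand $\mathbb E|P_0(y)|^{2p}$ as a sum over pairs of $p$-tuples of digits. By the Riemann–Lebesgue lemma, a term tends to zero as $\|y\|\to\infty$ unless its two tuples are permutations of each other. The limit is therefore at most $p!\,m^{-p}$. By (8), there is $y_0$ such that
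$$\mathbb E|P_0(y)|^{2p}\le(2p/m)^p\le b^{-ps'}\quad\text{for }\|y\|\ge y_0.$$

At least $\log_b(\|x\|/y_0)$ indices $i$ satisfy $b^{-i}\|x\|\ge y_0$. Hence $\mathbb E|\widehat\mu_0(x)|^{2p}\le(\|x\|/y_0)^{-ps'}$, and we may fix a realization with
$$\int|\widehat\mu_0(x)|^{2p}(1+\|x\|)^{ps'-d-1}dx<\infty.$$
Since $\widehat\mu_0$ is Lipschitz, its modulus is at least $|\widehat\mu_0(x)|/2$ on a ball around $x$ of radius proportional to $|\widehat\mu_0(x)|$. It follows that $|\widehat\mu_0(x)|^{2p+d}(1+\|x\|)^{ps'-d-1}$ is bounded. Our choice of $p$ gives $|\kappa(x)|=O((1+\|x\|)^{-\rho})$.

### E.3 Applying the criterion

For a large integer $j$, set
$$R=\frac{b^j}{4\sqrt d},\qquad D=\frac{m^j}2,\qquad\alpha=\frac16,\qquad\beta^2=\frac{d-s}2\log R.$$

**Condition (a).** Two points of $\operatorname{supp}\mu_0$ whose digits first differ at index $i$ are at distance at least $b^{-i}(3\delta-2/b)\ge2\delta b^{-i}$. For $\omega\in\operatorname{supp}\mu_0$, (8) therefore gives
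$$\int e^{-R^2\|\omega-\omega'\|^2/2}d\mu_0(\omega')\le m^{-j}+\sum_{i<j}m^{-i}e^{-\delta^2b^{2(j-i)}/(8d)}\le2m^{-j}.$$
The reflected support lies at distance at least $2$. The integral against $\mu$ is thus at most $m^{-j}+e^{-2R^2}$, which is at most $1/D$ for large $j$. The same holds for reflected $\omega$ by symmetry.

**Condition (b).** With probability $1/(2m^j)$, two independent draws from $\mu$ have the same sign and the same first $j$ digits. Their distance is then at most $2\sqrt d\,b^{-j}=1/(2R)$. The double integral is therefore at least $e^{-1/4}/(4D)\ge\alpha/D$.

**Condition (c).** Splitting according to whether $|\kappa(Z)|\le\beta^{-2}$ bounds the left side by
$$e\beta^6\,\mathbb E[\kappa(Z)^4]+\beta^6e^{\beta^2}\Pr\big(|\kappa(Z)|>\beta^{-2}\big).$$
Fix $\tau\in(s,\min(4\rho,d))$. Then $\mathbb E[\kappa(Z)^4]=O(\mathbb E\|Z\|^{-\tau})=O(R^{-\tau})$. The density of $Z$ is at most $R^{-d}$, so the probability in the second term is $O(\beta^{2d/\rho}R^{-d})$. Both terms are $o(R^{-s})$, while $D=O(R^s)$. Thus (c) holds for large $j$.

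Given $N$, choose $j$ with $m^j\le N<m^{j+1}$. Then $N\ge D$ and $\log N\le(s+o(1))\log R$. By (7),
$$\beta^2\ge\Big(\frac18-o(1)\Big)\Big(\frac d\rho-2\Big)\log N.$$
Since $\alpha=1/6$, Thm. 4 proves the lower bound with a universal constant. ∎

## F Proof of Thm. 3: Optimal rate for critical tails

By (1), $r^{-d/2}\ell(r)\le r^{-3d/8}$. For large $N$, the integrand defining $V_N$ therefore vanishes beyond distance $N^{3/d}$. Hence $V_N=O(W(N^{3/d}))$, and Thm. 1 gives the upper bound.

For the lower bound, we construct a measure on $[1,2]$ and use it to distribute the radii of the frequencies.

### F.1 Flat polynomials

For every $A\subseteq\{0,\dots,q-1\}$, there are signs such that
$$\sup_\theta\Big|\sum_{a\in A}\eta_ae^{\mathrm ia\theta}\Big|\le C\sqrt q.\tag{9}$$
To see this, record the real and imaginary parts of each $e^{\mathrm ia\theta}$ at $8q$ equally spaced angles. The resulting vectors have Euclidean norm $\sqrt{8q}$. After rescaling, Lem. 1 with the coordinate vectors and zero thresholds gives the bound $C\sqrt q$ at these angles. By Bernstein's inequality, the supremum over all angles is larger by a factor of at most $(1-\pi/8)^{-1}$.

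### F.2 The distribution of radii

Write $\ell_i=\ell(2^i)$, and call the dyadic subintervals of $[1,2]$ of length $2^{-i}$ *level-$i$ cells*. We construct probability measures $\sigma_i$ with densities constant on level-$i$ cells, together with a height $H_i$ and a pointer $t_i\in[1,2)\cap2^{-i}\mathbb Z$. The density takes values in $\{0,2H_i\}$ to the left of $t_i$ and in $\{0,H_i\}$ to its right.

Start with Lebesgue measure $\sigma_0$ and $H_0=t_0=1$. At step $i$, process the next
$$q_i=\lfloor2^i\ell_i^2/H_i^2\rfloor$$
level-$i$ cells to the right of the pointer, stopping early if the pointer reaches $2$. In each processed cell of positive mass, double the density on one half and set it to zero on the other. Choose these halves according to the signs in (9). If the pointer reaches $2$, the current *sweep* ends: reset the pointer to $1$ and double the height. Otherwise keep the height unchanged.

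The masses of level-$i$ cells do not change from step $i$ onward, so $\sigma_i$ converges weakly to a probability measure $\sigma$. We record three properties.

**Uniformity.** Each occupied level-$i$ cell has $\sigma_i$-mass $H_i2^{-i}$ or $2H_i2^{-i}$. Hence $\sigma$ is supported on at most $2^i/H_i$ closed level-$i$ cells, and every interval of length $2^{-i}$ has $\sigma$-mass at most $8H_i2^{-i}$.

**Growth of the height.** Put $y_i=\ell_i^2/H_i^2$, so that $y_0=1$. If $y_i\ge1$, the sweep ends at step $i$, and (1) gives $y_{i+1}\le y_i$. If $y_i<1$, then $y_{i+1}\le2^{1/4}$. Thus $y_i\le2$ for all $i$.

Every step that does not end a sweep advances the pointer by at least $y_i-2^{-i}$. The sum of $y_i$ over any sweep, finished or not, is therefore at most $1+2+2=5$. Summing over the heights $1,2,4,\dots,H_i$ gives $\sum_{l\le i}\ell_l^2\le7H_i^2$. By (1),
$$W(2^{i+1})\le2+\sum_{l\le i}\ell_l^2\le9H_i^2.\tag{10}$$

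**Fourier decay.** The density of $\sigma_{i+1}-\sigma_i$ is $H_i$ times a signed sum of translates of a $\pm1$-valued Haar function. These translates lie in $q_i$ consecutive cells. The Fourier transform of that Haar function at $r>0$ has modulus at most $C2^{-i}\min(r2^{-i},2^i/r)$. By (9),
$$|\widehat\sigma_{i+1}(r)-\widehat\sigma_i(r)|\le CH_i\sqrt{q_i}\,2^{-i}\min\Big(\frac r{2^i},\frac{2^i}r\Big)\le C\ell_i2^{-i/2}\min\Big(\frac r{2^i},\frac{2^i}r\Big).$$
By (1), these bounds decrease geometrically on both sides of $2^i\approx r$. Since $|\widehat\sigma_0(r)|\le2/r$, summation gives
$$|\widehat\sigma(r)|\le C\,r^{-1/2}\ell(r)\quad\text{for }r\ge1.\tag{11}$$

### F.3 The radial kernel

Let $\mu$ be the rotation-invariant probability measure whose radius has law proportional to $u^{(d-1)/2}d\sigma(u)$. For $d=1$, give the two directions equal probability. The kernel $\kappa=\widehat\mu$ is radial and band-limited.

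At radius $z\ge1$, the Fourier transform of the uniform measure on the unit sphere has the standard Bessel expansion
$$c_d\,z^{-(d-1)/2}\cos\big(z-(d-1)\pi/4\big)+O_d\big(z^{-(d+1)/2}\big).$$
The factor $u^{(d-1)/2}$ cancels the power of $u$ in the leading term. By (11), for $\|x\|\ge1$,
$$|\kappa(x)|\precsim_d\|x\|^{-(d-1)/2}\big(|\widehat\sigma(\|x\|)|+\|x\|^{-1}\big)\precsim_d\|x\|^{-d/2}\ell(\|x\|).$$
This is the required decay. Since $\ell(r)\le r^{1/8}$, it also gives $\int\kappa^4\precsim_d1$.

### F.4 Applying the criterion

Given $N$, choose $i$ with $2^i\le N^{1/d}<2^{i+1}$. Put $R=2^i$, $H=H_i$, and $\beta^2=\frac12\log(2H)$.

By the uniformity of $\sigma$, every cube of side $1/R$ has $\mu$-mass $\precsim_dHR^{-d}$. Summing over a grid of such cubes shows that the left side of (a) is $\precsim_dHR^{-d}$. The left side of (c) is at most
$$\beta^6e^{\beta^2}R^{-d}\int\kappa^4\le6e^{2\beta^2}R^{-d}\int\kappa^4\precsim_dHR^{-d}.$$
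Thus (a) and (c) hold with $D=R^d/(C_dH)$ for a sufficiently large $C_d\ge1$. This choice satisfies $D\le N$.

The support of $\mu$ lies in at most $R/H$ spherical shells of thickness $1/R$. It can therefore be partitioned into $\precsim_dR^d/H$ sets $A_l$ of diameter at most $1/R$. By Cauchy–Schwarz, the left side of (b) is at least
$$e^{-1}\sum_l\mu(A_l)^2\ge c_dHR^{-d}.$$
Hence (b) holds with $\alpha$ depending only on $d$.

Finally, (10) gives $\beta^2\ge\frac18\log W(N^{1/d})$. Thm. 4 proves the claim, because its $N^{-3/2}$ term is absorbed once $N$ exceeds a constant depending on $d$. ∎

## G Proof of Cor. 2: Square integrability is the threshold

Part (a) follows from Cor. 1. In part (b), $w$ has index $-\rho$ for some $\rho\le d/2$.

If $\rho<d/2$, take $\ell(r)=r^\epsilon$ with $0<\epsilon<\min(1/8,d/2-\rho)$. If $\rho=d/2$, Karamata's representation theorem shows that the slowly varying function $r^{d/2}w(r)$ is comparable on $[1,\infty)$ to a function $\ell$ satisfying (1). In both cases $r^{-d/2}\ell(r)=O(w(r))$ and $W(R)\to\infty$, so Thm. 3 proves (b).

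For the first row of the table, Thm. 2 gives the upper bound, and Thm. 3 with $\ell(r)=r^\epsilon$ gives the radial lower bound. The next two rows follow from Thm. 3, since $W(R)$ is comparable to $(\log R)^{1-2a}$ and $\log\log R$, respectively. For the last row, the upper bound is part (a). The lower bound follows by applying Thm. 4 to the Gaussian kernel with $R=D=1$ and sufficiently small fixed $\alpha$ and $\beta$. ∎

## References

- C. Bluhm. Random recursive construction of Salem sets. *Arkiv för Matematik*, 34, 1996.
- J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 57, 1987.
- R. Bozzai and T. Rothvoss. Stronger coreset bounds for kernel density estimators via chaining. arXiv:2310.08548, 2023.
- A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, and L. Mackey. Low-rank thinning. In *International Conference on Machine Learning*, 2025.
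- O. I. Cohen. Query-oblivious coresets for softmax attention: Improved bounds and efficient constructions. arXiv:2609.06327, 2026.
- R. Dwivedi and L. Mackey. Kernel thinning. *Journal of Machine Learning Research*, 25, 2024. arXiv:2105.05842.
- S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.
- G. Halász. On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory*, vol. 2, 1981.
- O. S. Ivashev-Musatov. On the coefficients of trigonometric null-series. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 21, 1957.
- J.-P. Kahane. Sur le chaos multiplicatif. *Annales des Sciences Mathématiques du Québec*, 9, 1985.
- S. R. Karingula and S. Lovett. An elementary proof of the Komlós conjecture. arXiv:2609.20979, 2026.
- T. W. Körner. On the theorem of Ivašev-Musatov. I. *Annales de l'Institut Fourier*, 27, 1977.
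- L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7, 1986.
- A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. In *Symposium on Theory of Computing*, 2013.
- J. M. Phillips. $\varepsilon$-samples for kernels. In *Symposium on Discrete Algorithms*, 2013.
- J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. *Discrete & Computational Geometry*, 63, 2020.
- R. Salem. On singular monotonic functions whose spectrum has a given Hausdorff dimension. *Arkiv för Matematik*, 1, 1951.
- G. Smirnov and R. Vershynin. Discrepancy and Fisher information. arXiv:2605.13107, 2026.
- J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289, 1985.
- D. A. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics*, 190, 2012.
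- W. M. Tai. Optimal coreset for Gaussian kernel density estimation. In *Symposium on Computational Geometry*, 2022.
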